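# A Short Proof of the Existence of Zero-Bias Bandwidths

Claude

*Autonomous unpublished manuscript*

**SUMMARY:** Sain and Scott (2002) showed that, at a point where the density is positive and locally convex, some bandwidth makes a kernel estimate exactly unbiased. We prove this by one change of variable: the integral of the bias with respect to $\log h$ does not depend on the kernel, and it equals $-\infty$. The proof needs no limit of the bias, at either small or large bandwidths. It also covers unbounded kernels, which the theorem allows but for which the limit used in the original proof can fail. A short proof of the $O(n^{-4/5})$ rate for the cross-validated bandwidth is included.

**KEY WORDS:** Kernel Density Estimation, Local Bandwidth, Scale Invariance, Cross-Validation.

## 1. INTRODUCTION

For independent observations $X_1,\dots,X_n$ from a density $f$, the kernel estimate at $x$ with bandwidth $h>0$ is

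$$\hat f(x|h)=\frac1n\sum_{i=1}^nK_h(x-X_i),\qquad K_h(y)=\frac1hK\Big(\frac yh\Big).\tag{1}$$

Throughout, the kernel $K$ is a symmetric probability density. We fix $x$ and write $b(h)=E\hat f(x|h)-f(x)$ for the bias. A *zero-bias bandwidth* is a root $h_0>0$ of $b$. Such a root does not depend on $n$, so for square-integrable kernels it gives a mean squared error (MSE) of order $n^{-1}$.

The phenomenon appears in Scott (1992, p. 137), Sain (1994), Hazelton (1998), and Devroye and Lugosi (2000). Sain (2003) studies approximations to $h_0$ in the tails. Chacón, Montanero, and Nogales (2007) discuss a global analogue for kernels that take negative values.

The closest work is Theorem 2.1 of Sain and Scott (2002), whose proof is the simplest earlier one known to us. They apply Jensen's inequality to obtain $b(h)\ge0$ for small $h$. They then argue that $b(h)\to0$ as $h\to0$ and that $b(h)\to-f(x)$ as $h\to\infty$, and conclude by continuity. The first limit is dispensable. The second is essential to their argument, and it does not follow from the hypotheses of the theorem.

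We keep their plan of finding a change of sign, and their use of convexity for small $h$. In place of the limits we use a single identity from which the kernel cancels. The device is the scale invariance of $dh/h$, familiar from Frullani's integral. Section 2 gives the proof, with examples that explain the hypotheses. Section 3, which is independent of that proof, treats the estimation of $h_0$ from data.

## 2. EXISTENCE BY A CHANGE OF SCALE

Let $U$ be a random variable with density $K$, and put

$$D(s)=\tfrac12\{f(x+s)+f(x-s)\}-f(x).$$

By the symmetry of $K$, we have $E\hat f(x|h)=Ef(x-hU)=Ef(x+hU)$. Hence $b(h)=E\,D(h|U|)$.

**Theorem 2.1 (Sain and Scott)** *Let $K$ be supported on $(-1,1)$. Let $f$ be a continuous density with $f(x)>0$ that is convex on $[x-\delta,x+\delta]$ for some $\delta>0$. Then $b(h_0)=0$ for some $h_0>0$.*

**Proof:** Since $D$ is uniformly continuous on bounded intervals and $|U|<1$, the function $b$ is continuous. On $[-\delta,\delta]$ the function $D$ is convex and even with $D(0)=0$, so $0\le D(s)\le sD(\delta)/\delta$ for $0\le s\le\delta$. In particular, $b(\delta)\ge0$. The substitution $s=h|U|$ gives

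$$\int_0^\infty b(h)\frac{dh}{h}=E\int_0^\infty D(h|U|)\frac{dh}{h}=\int_0^\infty D(s)\frac{ds}{s}\le D(\delta)+\frac1{2\delta}-f(x)\int_\delta^\infty\frac{ds}{s}=-\infty.\tag{2}$$

Here $D(\delta)$ bounds the integral over $(0,\delta)$, and $1/(2\delta)$ bounds the contribution of the terms $f(x\pm s)$ beyond $\delta$, because $\int f=1$. Their sum also bounds $\int_0^\infty \max\{D(s),0\}\,ds/s$, so Tonelli's theorem justifies the interchange. Thus $b$ is negative somewhere, and by continuity it has a root. ∎

**Remark 1.** For a bounded kernel, $K\le\kappa$, even (2) can be skipped. From (1), $\hat f(x|h)\le\kappa/h$, so $b(\kappa/f(x))\le0\le b(\delta)$, and there is a root with

$$\delta\le h_0\le\kappa/f(x).$$

We claim no novelty for this elementary bound; compare the tail approximations of Sain (2003).

**Remark 2.** The condition $f(x)>0$ is absent from the original statement, but it is used in the original proof and cannot be dropped. Take $f(y)=y^2\phi(y)$, where $\phi$ is the standard normal density, and $x=0$. This density is convex near $0$ and positive except at $0$. Hence $b(h)=Ef(hU)>0$ for every $h$ and every kernel. In general, when $f(x)=0$, the estimate is unbiased only in the trivial case that it is almost surely zero.

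**Remark 3.** Under the hypotheses of Theorem 2.1, the bias need not tend to $-f(x)$ as $h\to\infty$. Take $x=0$ and $K(u)=1/(\pi\sqrt{1-u^2})$ on $(-1,1)$. Let $f$ consist of a symmetric trapezoid of mass $1/2$ on $[-1,1]$ and, for each integer $k\ge2$, an isosceles triangle of mass $2^{-k}$ on $[k-16^{-k},k]$. Then $f$ is a continuous density, positive and constant near $0$. Inside the base of the $k$th triangle,

$$K_k(y)=\frac1{\pi\sqrt{k^2-y^2}}\ge\frac{4^k}{\pi\sqrt{2k}},\qquad\text{so that}\qquad E\hat f(0|k)\ge\frac{2^k}{\pi\sqrt{2k}}\to\infty.$$

A proof for all the kernels in the theorem therefore cannot rest on that limit.

**Remark 4.** Sain and Scott suggest, on heuristic grounds, that the support condition can be removed. This needs a further assumption. If $K$ is normal and $x$ is the center of the flat top of a trapezoidal density, then $b(h)<0$ for all $h$.

Equation (2), however, makes no use of the support. The support condition may therefore be replaced by the assumptions that $K$ has finite variance $\sigma_K^2$, that $f$ is bounded, and that $f''(x)>0$, in the spirit of their Remark 2. In that case $D(s)/s^2$ is bounded and tends to $f''(x)/2$ as $s\to0$. Dominated convergence shows that $b$ is continuous and that $b(h)/h^2\to\sigma_K^2f''(x)/2>0$ as $h\to0$. Then (2) again supplies a negative value, and hence a root.

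The parametric rate follows as in their Theorem 2.3.

**Theorem 2.2 (MSE at $h_0$)** *Under the conditions of Theorem 2.1, suppose also that $R(K)=\int K^2<\infty$. Then $\mathrm{MSE}[\hat f(x|h_0)]=O(n^{-1})$.*

**Proof:** The MSE equals the variance, which is at most

$$\frac1nEK_{h_0}^2(x-X_1)\le\frac{R(K)}{nh_0}\max_{|y-x|\le h_0}f(y).\qquad∎$$

## 3. ESTIMATING THE BANDWIDTH BY CROSS-VALIDATION

To estimate $h_0$, Sain and Scott use the local cross-validation of Hall and Schucany (1989) and Mielniczuk, Sarda, and Vieu (1989). With $I=[x-\epsilon,x+\epsilon]$, the criterion is

$$\mathrm{UCV}_\epsilon(h)=\int_I\hat f(y|h)^2\,dy-\frac2{n(n-1)}\sum_{i\ne j}1_I(X_i)K_h(X_i-X_j).$$

Their Theorem 3.6 states that a local minimizer near $h_0$ has MSE of order $n^{-4/5}$. It is derived through an intermediate bandwidth, a third-order expansion in two variables, and a term-by-term covariance calculation. The rate can be obtained without any of these.

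Their expansions presuppose smoothness and divide by $\dot b(h_0)$, where a dot denotes $\partial/\partial h$. We state conditions of this kind explicitly.

**Theorem 3.1 (Rate for $\hat h_\epsilon$)** *Let $f$, $f'$, and $f''$ be bounded and continuous. Let $K$ be either normal, or twice continuously differentiable on the line with compact support. Suppose that $b(h_0)=0$ and $\dot b(h_0)\ne0$, and let $J\subset(0,\infty)$ be a compact interval about $h_0$ on which $|\dot b|\ge c>0$. Let $\hat h_\epsilon$ be any measurable choice of local minimizer of $\mathrm{UCV}_\epsilon$ restricted to $J$. Then there is a constant $C$ such that, for all $n\ge2$ and $0<\epsilon\le1$,*

$$E(\hat h_\epsilon-h_0)^2+E\{\hat f(x|\hat h_\epsilon)-f(x)\}^2\le C\Big(\epsilon^4+\frac1{n\epsilon}\Big).$$

*In particular, both terms are $O(n^{-4/5})$ when $\epsilon$ is of exact order $n^{-1/5}$.*

The proof is given in the Appendix.

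**Remark.** The theorem bounds the errors for every sample size. It does not identify the leading constants, which are the subject of Theorems 3.4 and 3.5 of Sain and Scott.

## 4. DISCUSSION

The original existence proof was already short, and the saving in length is modest. The simplification lies in what must be checked. The definition of convexity replaces Jensen's inequality, and one substitution replaces the study of the bias at $0$ and $\infty$. For bounded kernels, the inequality $\hat f\le\kappa/h$ does the same job.

Equation (2) also explains why the theorem survives the example in Remark 3. On the logarithmic scale, the bias is an average of translates of $D$. Averaging can raise the bias at particular bandwidths, but it cannot change the total integral.

## APPENDIX

**Proof of Theorem 3.1:** We use two standard tools: differentiation of the criterion, as in Hall and Marron (1987), and the variance bound for a U-statistic (Hoeffding, 1948).

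Write $\hat h=\hat h_\epsilon$ and $G=\mathrm{UCV}_\epsilon/(4\epsilon)$. Constants below do not depend on $n$, $\epsilon$, or $h\in J$. For $h\in J$, the functions $K_h$, $\dot K_h$, and $\ddot K_h$ are dominated by a single bounded integrable function. This justifies each differentiation under an integral.

Since $\hat h$ is a local minimizer on $J$, we have $\dot G(\hat h)(\hat h-h_0)\le0$, even at an endpoint. Since $\dot b$ has constant sign on $J$, the mean value theorem gives $b(\hat h)\dot b(\hat h)(\hat h-h_0)\ge c^2(\hat h-h_0)^2$. Subtracting yields

$$c^2|\hat h-h_0|\le\sup_J|\dot G-b\dot b|.\tag{3}$$

It remains to control the mean and the fluctuation of $\dot G$.

For the mean, let $B(y,h)=K_h*f(y)-f(y)$ and $v(y,h)=\operatorname{Var}K_h(y-X_1)$. Then

$$EG(h)=\frac1{4\epsilon}\int_I\Big\{B(y,h)^2+\frac{v(y,h)}n-f(y)^2\Big\}dy.$$

The function $\dot v$ is bounded. So are $B$ and $\dot B=\dot K_h*f$, together with their first two derivatives in $y$. Expand $B\dot B$ about $y=x$. The linear term integrates to zero over $I$, so

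$$E\dot G(h)=\frac1{2\epsilon}\int_I\Big\{B\dot B+\frac{\dot v}{2n}\Big\}dy=b(h)\dot b(h)+O(\epsilon^2+n^{-1}).\tag{4}$$

For the fluctuation, observe that $G(h)$ is the average of $\psi_h(X_i,X_j)$ over the $n(n-1)$ ordered pairs $i\ne j$, where

$$\psi_h(s,t)=\frac1{4\epsilon}\int_IK_h(y-s)\,\frac{K_h(y-s)+(n-1)K_h(y-t)}n\,dy-\frac{1_I(s)K_h(s-t)}{2\epsilon}.$$

Both $|\dot\psi_h|$ and $|\ddot\psi_h|$ are at most $C\{1+1_I(s)/\epsilon\}$. Since $P(X_1\in I)\le C\epsilon$, their second moments are $O(1/\epsilon)$. Each ordered pair shares an index with $4n-6$ ordered pairs, and disjoint pairs give independent terms. By the Cauchy–Schwarz inequality, $\dot G(h)$ and $\ddot G(h)$ therefore have variance $O(1/(n\epsilon))$.

Any continuously differentiable process $Z$ on $J$ satisfies $\sup_J|Z|\le|Z(h_0)|+\int_J|\dot Z|$, and hence

$$E\sup_JZ^2\le2EZ(h_0)^2+2|J|\int_JE\dot Z(h)^2\,dh.\tag{5}$$

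For $Z=\dot G-E\dot G$, the right side is $O(1/(n\epsilon))$. Together with (3) and (4), this gives $E(\hat h-h_0)^2\le C\{\epsilon^4+1/(n\epsilon)\}$.

Finally, apply (5) to $Z(h)=\hat f(x|h)-E\hat f(x|h)$, for which the right side is $O(n^{-1})$. Since

$$|\hat f(x|\hat h)-f(x)|\le\sup_J|Z|+|b(\hat h)|\le\sup_J|Z|+C|\hat h-h_0|,$$

the bound for the density estimate follows. ∎
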